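# Stable Sparse Recovery in the $L_2$ norm Needs Super-Polylogarithmic Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic schemes that recover an approximately $k$-sparse vector $x\in\mathbb R^n$ from a noisy sketch $Ax+\nu$. When the error is measured in the $L_1$ norm, expander graphs give sketch length $O(k\log(n/k))$ with only $O(\log(n/k))$ nonzero entries per column of $A$. Such sketches can be updated very quickly. It has been open whether the stronger, noise-resilient $\ell_2/\ell_1$ guarantee of compressed sensing can be had at a similar cost.

We show that it cannot. Let $n^\delta\le k\le n^{1-\delta}$. Every scheme with this guarantee and sketch length $k\log^{O(1)}n$ has $(\log n)^{\Omega(\log\log n)}$ nonzero entries in a typical column. The bound holds for arbitrary real entries and arbitrary decoders. Earlier bounds were at most logarithmic, or applied only to special classes of matrices. We also show that the polynomial bounds known for those classes do not extend to all schemes: without noise, sketch length $n^{o(1)}$ and column sparsity $k^{o(1)}$ suffice whenever $k=n^{o(1)}$ and $k\to\infty$.

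## 1 Introduction

A linear sketch represents a signal $x\in\mathbb R^n$ by the vector $Ax$, where $A$ has $m\ll n$ rows. In a data stream the signal changes one coordinate at a time, and a change to $x_j$ alters one counter for each nonzero entry in the $j$th column of $A$. The *column sparsity* $d$ of $A$ is therefore the *update time* of the sketch. In compressed sensing, it is the number of measurements in which each coordinate takes part.

Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. A deterministic recovery scheme uses a single matrix for all signals, and returns an estimate $\hat x$ whose error is bounded in terms of $\sigma_k(x)$. The standard guarantee of compressed sensing [CRT06, NT09] is as follows. Scale $A$ so that its columns have Euclidean norm at most 1. Then, given $Ax+\nu$ and a bound $\eta\ge\|\nu\|_2$, the decoder ensures

$$\|x-\hat x\|_2\le \frac{C}{\sqrt k}\,\sigma_k(x)+C\eta. \tag{1}$$

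We call this the *noise-resilient $\ell_2/\ell_1$ guarantee*. Dense random matrices achieve it with $m=O(k\log(n/k))$.

Indyk and Ružić [IR08] tabulated the best bound known for each attribute of a recovery scheme. Their list includes sketch length $O(k\log(n/k))$, update time $O(\log(n/k))$, noise resilience and the $\ell_2/\ell_1$ guarantee. Their own scheme attains the first three, with near-linear decoding time. Like [BGI+08], however, it controls only the $\ell_1$ error, which they identify as its one drawback. We ask whether this drawback can be removed.

The known obstacles concern particular ways of proving (1); see Figure 1. Matrices with the restricted isometry property (RIP) cannot be sparse [Cha10, NN13], and neither can incoherent matrices [NN13]. The RIP bounds exhibit a sparse vector $v$ for which $\|Av\|_2$ is too *large*, and such a vector does not prevent recovery. Vectors for which $\|Av\|_2$ is too *small* have been found for random sparse matrices [GMM22], and for very sparse matrices whose columns rarely overlap [HRT26, BBG+26]. To our knowledge, no bound above $\log n$ was known for general schemes satisfying (1).

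| Paper | Applies to | Column sparsity $d$ |
|---|---|---|
| [Cha10] | RIP matrices | $\Omega(\min(k,n/m))$ |
| [NN13] | RIP matrices with $m=O(k\log(n/k))$ | $\Omega(k\log(n/k))$ |
| [NN13] | matrices of coherence $k^{-1/2}$ | $\Omega(\sqrt k)$ |
| [LNN15] | deterministic non-adaptive point query algorithms | $\Omega(\log n/\log(em/d))$ |
| [BGI+08, IR08] | noise-resilient $\ell_1/\ell_1$ recovery | $O(\log(n/k))$ suffices |
| This paper | every scheme satisfying (1) | $(\log n)^{\Omega(\log\log n)}$ |

Figure 1: Bounds on column sparsity, for $n^\delta\le k\le n^{1-\delta}$ and $m\le k\log^{O(1)}n$. The bound of [LNN15] is for counters of $O(\log n)$ bits.

**Our results.** Our main result is the last row of Figure 1 (Theorem 9 and Corollary 10). It assumes nothing about the pattern of nonzero entries, their signs or precision, or the running time of the decoder. Thus the best bounds listed in [IR08] cannot hold together, even if both the sketch length and the update time are relaxed by arbitrary polylogarithmic factors. In this sense, fast updates force one to give up the $L_2$ guarantee.

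The bound also holds for two weaker requirements. One is to estimate each coordinate up to error $O(k^{-1/2}\|x\|_1+\eta)$, which is the noise-resilient point query problem. The other is the lower half of the RIP, namely $\|Av\|_2=\Omega(\|v\|_2)$ for all $k$-sparse $v$.

The polynomial bounds for RIP and incoherent matrices persist for all $m\le n^{1-\Omega(1)}$. One might expect them to hold for every $\ell_2/\ell_1$ scheme. Our second result (Theorem 12 and Corollary 13, in the appendix) shows that they do not. For every $\delta>0$ and every $k$ up to a small power of $n$, a binary matrix with $n^\delta$ rows and $O(k^\delta)$ ones per column gives the $\ell_2/\ell_1$ guarantee from exact measurements.

**Our techniques.** To defeat a scheme it suffices to find a vector $v$ with one coordinate of constant size, $\|v\|_1\ll\sqrt k$ and $\|Av\|_2\ll1$. Projecting a standard basis vector onto the kernel of $A$ gives $\|v\|_1=O(\sqrt m)$. This is the usual proof that $m=\Omega(k)$ (see [NNW14]), and it does not use sparsity. One can do better by replacing the projection with a low-degree polynomial in $A^TA$, as in the classical decay estimates for inverses of sparse matrices [DMS84]. However, when rows overlap heavily, $A^TA$ can have many large eigenvalues. The degree must then be polynomial in $d$, and the argument yields only polylogarithmic bounds.

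Our main step removes these eigenvalues. We cut every column into pieces, each named after one of its rows. We collect all pieces with the same name into a small matrix, and normalize these matrices separately. The cuts depend on the column. They are chosen so that each piece interacts strongly with only $2^{O(\sqrt{\log d})}$ others of its level. As a result, the normalized system has norm $2^{O(\sqrt{\log d})}$ instead of $d$, apart from a term of small Frobenius norm. That term can be absorbed into the $\ell_1$ budget.

The blockwise normalization is a form of additive Schwarz preconditioning [TW05], and the merging rule that defines the pieces resembles the clustering of [AGLP89].

**Scope of the bounds and open problems.** The lower bound is probably not tight. For noise-resilient point queries the best upper bound we know is $d=O(\sqrt k\log n)$, with $m=O(k\log n)$ [NNW14]. We obtain $d=k^{\Omega(1)}$ only when the operator norm of $A$ is nearly minimal (Proposition 11). Our proof uses both the noise term in (1) and the near-optimal sketch length, and the noiseless problem at that length remains open. Finally, as in [IR08], update time refers to a sketch that is stored explicitly. Algorithms that buffer their updates, such as [AY20], are not covered.

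## 2 Preliminaries about stable matrices

Logarithms are base 2, and $[n]=\{1,\dots,n\}$. For a matrix $M$ we write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $|M|_1=\sum_{i,j}|M_{ij}|$. The largest $\ell_1$ norm of a column is denoted by $\|M\|_{1\to1}$; this norm is submultiplicative. If $M$ is $n\times n$, then

$$|M|_1\le n\|M\|_F\qquad\text{and}\qquad |M|_1\le n\|M\|_{1\to1}. \tag{2}$$

**Definition 1.** *A matrix $A\in\mathbb R^{m\times n}$ is* $(\varepsilon,\kappa)$-stable *if its columns have Euclidean norm at most 1 and, for all $v\in\mathbb R^n$,*
$$\|v\|_\infty\le\varepsilon\|v\|_1+\kappa\|Av\|_2 .$$

Deleting columns preserves stability. The next lemma shows that each of the requirements from the introduction implies it. Part (b) is Maurey's sampling argument; compare [LM17].

**Lemma 1.** *Let the columns $a_j$ of $A$ have Euclidean norm at most 1.*

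*(a) Suppose that a decoder, given $Ax+\nu$ and $\eta\ge\|\nu\|_2$, always returns $\hat x$ with $\|x-\hat x\|_\infty\le\varepsilon\|x\|_1+\kappa\eta$. Then $A$ is $(\varepsilon,2\kappa)$-stable. In particular, (1) implies $(C/\sqrt k,\,2C)$-stability.*

*(b) If $\|z\|_2\le C\|Az\|_2$ for all $k$-sparse $z$, then $A$ is $(C/\sqrt k,\,C)$-stable.*

*Proof.* (a) Run the decoder on the zero sketch with $\eta=\|Av\|_2$. This input arises from $x=0$, $\nu=0$, so $\|\hat x\|_\infty\le\kappa\eta$. It also arises from $x=v$, $\nu=-Av$, so $\|v-\hat x\|_\infty\le\varepsilon\|v\|_1+\kappa\eta$. Add the two bounds.

(b) Let $v\neq0$. Let $z$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $z$ is $k$-sparse and $\mathbb Ez=v$. Hence
$$\|v\|_2^2\le\mathbb E\|z\|_2^2\le C^2\,\mathbb E\|Az\|_2^2\le C^2\big(\|Av\|_2^2+\|v\|_1^2/k\big).\qquad\square$$

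We will test stability on $n$ vectors at once.

**Lemma 2.** *If $A$ is $(\varepsilon,\kappa)$-stable, then every $n\times n$ matrix $\Psi$ satisfies*
$$\operatorname{tr}\Psi\le\varepsilon|\Psi|_1+\kappa\sqrt n\,\|A\Psi\|_F .$$

*Proof.* We have $\Psi_{jj}\le\varepsilon\|\Psi e_j\|_1+\kappa\|A\Psi e_j\|_2$. Sum over $j$ and apply the Cauchy–Schwarz inequality. □

We also need a standard fact about functions of symmetric matrices.

**Lemma 3.** *Let $M,M'$ be symmetric matrices of the same size, and let $f$ be $\lambda$-Lipschitz on an interval containing their spectra. Then $\|f(M)-f(M')\|_F\le\lambda\|M-M'\|_F$.*

*Proof.* Let $(\mu_i,u_i)$ and $(\mu'_j,u'_j)$ be orthonormal eigensystems of $M$ and $M'$. Then
$$\|f(M)-f(M')\|_F^2=\sum_{i,j}\big(f(\mu_i)-f(\mu'_j)\big)^2\langle u_i,u'_j\rangle^2.$$
Compare this with the same formula for the identity function. □

## 3 The lower bound

Let $A$ be an $m\times n$ matrix whose columns $a_j$ have Euclidean norm at most 1 and at most $d$ nonzero entries, where $d\ge2$. Fix $\kappa\ge1$ and $\Lambda\ge2$. The parameter $\Lambda$ will be the factor by which $m$ may exceed $1/\varepsilon^2$. Set

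$$L=\lfloor\sqrt{\log d}\rfloor+1,\qquad b=2^L,\qquad B=Lb,\qquad J=\lceil 8\kappa^2LB\rceil,\qquad X=\Lambda\,(24JLd^J)^2 .$$

Note that $b^L>d$. Define $T_0=1$ and $T_{\ell+1}=(XT_\ell)^3$, and let $T=X^{3^L}$. Then $T_\ell=X^{(3^{\ell+1}-3)/2}\le T$ for $0\le\ell<L$.

For a row index $r$ let $N(r)=\{j: A_{rj}\ne0\}$. Put $\Delta=Xn/m$. We call $r$ *heavy* if $|N(r)|>\Delta$, and *light* otherwise. There are at most $dn/\Delta=dm/X$ heavy rows.

### 3.1 Splitting algorithm

Two light rows $r,r'$ are called *$\ell$-close* if $r=r'$ or

$$|N(r)\cap N(r')|\ge\frac{\Delta}{(XT_\ell)^2}.$$

For each light row $c$ define sets of rows by

$$Q_0(c)=\{c\},\qquad Q_{\ell+1}(c)=\bigcup_{c'\ \ell\text{-close to }c}Q_\ell(c').$$

These sets do not depend on any column. The procedure in Figure 2 is run on each column separately. It partitions the light rows in the support of the column into *pieces*. Each piece has a *center*, which is one of its rows, and each final piece has a *level*.

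> **Split$(j)$**
>
> 1. Let $C_0$ be the set of light rows in the support of $a_j$. Each $c\in C_0$ is the center of the piece $\{c\}$.
> 2. For $\ell=0,1,\dots,L-1$:
>
>    (a) Set $C_{\ell+1}\leftarrow\emptyset$, and make all elements of $C_\ell$ unmarked.
>
>    (b) While some unmarked $c\in C_\ell$ is $\ell$-close to at least $b$ unmarked elements of $C_\ell$ (counting itself): mark these elements, unite their pieces into one piece with center $c$, and add $c$ to $C_{\ell+1}$.
>
>    (c) Declare the pieces of the remaining unmarked elements of $C_\ell$ final, with level $\ell$.

Figure 2: Splitting a column

**Claim 4.** *The following hold for every column $j$ and every $0\le\ell<L$.*

*(i) The final pieces partition the light rows in the support of $a_j$.*

*(ii) A final piece with level $\ell$ and center $c$ is contained in $Q_\ell(c)$. Moreover, $|Q_\ell(c)|\le T_\ell$ for every light row $c$.*

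*(iii) Among the centers of the final level-$\ell$ pieces of column $j$, each is $\ell$-close to fewer than $b$, counting itself.*

*Proof.* Each element added to $C_{\ell+1}$ marks at least $b$ new elements of $C_\ell$. So $|C_L|\le d/b^L<1$, which gives (i). Part (iii) is the stopping condition of step 2(b).

The inclusion in (ii) follows by induction on $\ell$. For the size bound, observe that a light row $c$ satisfies
$$\sum_{r\ne c}|N(c)\cap N(r)|\le(d-1)|N(c)|\le(d-1)\Delta .$$
Hence at most $d(XT_\ell)^2$ rows are $\ell$-close to $c$. By induction, $|Q_{\ell+1}(c)|\le dX^2T_\ell^3\le T_{\ell+1}$. □

We now gather the pieces that have the same level and center. For $0\le\ell<L$ and a light row $c$, let $A_{\ell,c}$ be the following matrix, with rows indexed by $Q_\ell(c)$ and columns by $[n]$. Its $(r,j)$ entry is $A_{rj}$ if $r$ lies in a final piece of column $j$ with level $\ell$ and center $c$, and is zero otherwise. By Claim 4, every nonzero entry in a light row of $A$ appears in exactly one of these matrices. Define

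$$\gamma_\ell=\frac{n}{mT_\ell},\qquad S_{\ell,c}=\big(A_{\ell,c}A_{\ell,c}^T+\gamma_\ell I\big)^{1/2},\qquad U_{\ell,c}=S_{\ell,c}^{-1}A_{\ell,c}.$$

Write $u_{\ell,c}(j)$ for the $j$th column of $U_{\ell,c}$. It is zero unless column $j$ has a final piece with level $\ell$ and center $c$. In particular, it is zero for $j\notin N(c)$. From the definition,

$$\|U_{\ell,c}\|\le1,\qquad \|u_{\ell,c}(j)\|_2^2\le\frac{\|A_{\ell,c}e_j\|_2^2}{\gamma_\ell}\le\frac1{\gamma_\ell}. \tag{3}$$

Finally, let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the heavy rows of $A$. Then $\|P\|_F\le\sqrt{dm/X}$. Define the positive semidefinite $n\times n$ matrices

$$W_\ell=\sum_cU_{\ell,c}^TU_{\ell,c},\qquad W'=\sum_{\ell=0}^{L-1}W_\ell,\qquad W=P+W'.$$

Our test matrix is

$$\Psi=f(W),\qquad\text{where } f(\lambda)=\max(0,\,1-\lambda/B)^J .$$

### 3.2 Technical lemmas

We first show that $\Psi$ has large trace and that $A$ nearly annihilates it.

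**Lemma 5.** $\operatorname{tr}\Psi\ge n-2LmT$ *and* $\|A\Psi\|_F\le\sqrt n/(4\kappa)$.

*Proof.* The rank of $W$ is at most $m+\sum_{\ell,c}|Q_\ell(c)|\le2LmT$. Since $f\ge0$ and $f(0)=1$, the first bound follows.

For the second bound we factor $A$. Let $A_H$ be $A$ with its light rows set to zero, so that $A_H=A_HP$. Let $\bar S_{\ell,c}$ be $S_{\ell,c}$ padded with zero rows at the indexes outside $Q_\ell(c)$. Then
$$A=A_HP+\sum_{\ell,c}\bar S_{\ell,c}U_{\ell,c}=RU.$$
Here $R$ consists of $A_H$ and the matrices $\bar S_{\ell,c}$ placed side by side, and $U$ consists of $P$ and the matrices $U_{\ell,c}$ stacked in the same order. We have $U^TU=W$ and
$$\|R\|_F^2=\|A\|_F^2+\sum_{\ell,c}\gamma_\ell|Q_\ell(c)|\le n+Ln\le2Ln .$$
Furthermore,
$$\|U\Psi\|^2=\|f(W)\,W f(W)\|\le\max_{\lambda\ge0}\lambda e^{-2J\lambda/B}\le\frac B{4J}.$$
Therefore $\|A\Psi\|_F^2\le\|R\|_F^2\,\|U\Psi\|^2\le nLB/(2J)\le n/(16\kappa^2)$. □

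It remains to bound $|\Psi|_1$. We do this by comparing $\Psi$ with a polynomial in $W'$.

**Lemma 6.** $\|W'\|\le d$ *and* $\|W'\|_{1\to1}\le dXT$.

*Proof.* Let $z\in\mathbb R^n$. By (3), $\|U_{\ell,c}z\|_2^2$ is at most the sum of $z_j^2$ over the columns $j$ that have a final piece with level $\ell$ and center $c$. Each column has at most $d$ final pieces, so $z^TW'z\le d\|z\|_2^2$.

Next, (3) gives $\sum_{\ell,c}\|u_{\ell,c}(j)\|_2^2\le(mT/n)\|a_j\|_2^2\le mT/n$. By the Cauchy–Schwarz inequality, every entry
$$W'_{ij}=\sum_{\ell,c}\langle u_{\ell,c}(i),u_{\ell,c}(j)\rangle$$
has magnitude at most $mT/n$. The entry vanishes unless the supports of $a_i$ and $a_j$ share a light row. For a fixed $j$ this happens for at most $d\Delta$ indexes $i$. So each column of $W'$ has $\ell_1$ norm at most $d\Delta\cdot mT/n=dXT$. □

The next lemma is the purpose of the splitting algorithm. It improves the bound $\|W'\|\le d$ to $B=2^{O(\sqrt{\log d})}$, up to a small error.

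**Lemma 7.** *We can write $W'=Y+Z$, where $Y$ is symmetric with spectrum in $[0,B]$ and $\|Z\|_F\le Ld\sqrt{m/X}$.*

*Proof.* Fix a level $\ell$. Let $U_\ell$ be the matrix obtained by stacking the $U_{\ell,c}$, so that $W_\ell=U_\ell^TU_\ell$. The matrix $U_\ell U_\ell^T$ has the same nonzero eigenvalues as $W_\ell$. Its blocks are indexed by pairs of light rows, and block $(c,c')$ equals
$$\sum_{j\in N(c)\cap N(c')}u_{\ell,c}(j)\,u_{\ell,c'}(j)^T .$$
Write $U_\ell U_\ell^T=E+F$, where $E$ contains the blocks with $c,c'$ $\ell$-close and $F$ contains the others. Both $E$ and $F$ are symmetric.

*The close blocks.* Take a block vector $z=(z_c)$ and put $g_c(j)=\langle z_c,u_{\ell,c}(j)\rangle$. For a fixed $j$, this number is zero unless $c$ is the center of a final level-$\ell$ piece of column $j$. Using $gg'\le(g^2+g'^2)/2$, Claim 4(iii) and (3), we get
$$z^TEz=\sum_j\ \sum_{c,c'\ \ell\text{-close}}g_c(j)g_{c'}(j)\le b\sum_j\sum_cg_c(j)^2=b\sum_c\|U_{\ell,c}^Tz_c\|_2^2\le b\|z\|_2^2 .$$
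Thus no eigenvalue of $E$ exceeds $b$.

*The other blocks.* By (3), block $(c,c')$ has Frobenius norm at most $|N(c)\cap N(c')|/\gamma_\ell$. For the blocks of $F$ the intersection has size less than $\Delta/(XT_\ell)^2$. Also, $\sum_{c,c'}|N(c)\cap N(c')|\le nd^2$. Hence
$$\|F\|_F^2\le\Big(\frac{mT_\ell}{n}\Big)^2\cdot\frac{\Delta}{(XT_\ell)^2}\cdot nd^2=\frac{md^2}{X}.$$

Now let $h(\lambda)=\max(0,\lambda-b)$. This function is 1-Lipschitz, $h(0)=0$, and $h(E)=0$. By Lemma 3,
$$\|h(W_\ell)\|_F=\|h(E+F)-h(E)\|_F\le d\sqrt{m/X}.$$
The matrix $W_\ell-h(W_\ell)$ has its spectrum in $[0,b]$. The lemma follows with $Z=\sum_\ell h(W_\ell)$ and $Y=W'-Z$. □

**Lemma 8.** $|\Psi|_1\le n(1+dXT)^J+\frac n8\sqrt{m/\Lambda}$.

*Proof.* Let $p(\lambda)=(1-\lambda/B)^J$, and take $Y,Z$ from Lemma 7. The functions $f$ and $p$ agree on $[0,B]$, so $f(Y)=p(Y)$. The function $f$ is $J$-Lipschitz on $[0,\infty)$, and $W-Y=P+Z$. By Lemma 3,
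$$\|\Psi-p(Y)\|_F\le J\big(\|P\|_F+\|Z\|_F\big)\le2JLd\sqrt{m/X}.$$

Put $G=I-Y/B$ and $G'=I-W'/B$. Then $\|G\|\le1$, and $\|G'\|\le d$ by Lemma 6. From
$$p(Y)-p(W')=\sum_{i=0}^{J-1}G^i\,(Z/B)\,(G')^{J-1-i}$$
we obtain $\|p(Y)-p(W')\|_F\le Jd^{J-1}\|Z\|_F\le JLd^J\sqrt{m/X}$. Together, the two estimates give
$$\|\Psi-p(W')\|_F\le3JLd^J\sqrt{m/X}=\tfrac18\sqrt{m/\Lambda}.$$
On the other hand, $\|p(W')\|_{1\to1}\le(1+dXT)^J$ by Lemma 6. Apply (2) to $\Psi-p(W')$ and to $p(W')$. □

### 3.3 Sparsity bounds

We can now prove the main theorem.

**Theorem 9.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$, $\kappa\ge1$, $\Lambda\ge2$ and $d\ge2$. Suppose that $A\in\mathbb R^{m\times n}$ is $(\varepsilon,\kappa)$-stable, has at most $d$ nonzero entries per column, and has $m\le\Lambda/\varepsilon^2$ rows. Then*
$$\log\min\Big(\frac1\varepsilon,\frac nm\Big)\ \le\ \kappa^4\cdot2^{C_0\sqrt{\log d}}\cdot\log\Lambda .$$

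*Proof.* Substitute Lemmas 5 and 8 into Lemma 2. Since $\varepsilon\sqrt{m/\Lambda}\le1$, we get
$$n-2LmT\le\varepsilon n(1+dXT)^J+\frac n8+\frac n4 .$$
If $n/m>4LT$, the left side exceeds $n/2$, and so $1/\varepsilon\le8(1+dXT)^J$. Otherwise $n/m\le4LT$. As $X\ge\max(16d,4L)$, in both cases
$$\min(1/\varepsilon,\,n/m)\le(X^2T)^J=X^{J(3^L+2)}.$$
We have $\log X=\log\Lambda+O(J\log d)$, $\log d<L^2$ and $J=O(\kappa^2L^22^L)$. The logarithm of the right side is therefore at most $\kappa^42^{O(L)}\log\Lambda$. Finally, $L\le2\sqrt{\log d}$. □

**Corollary 10.** *There is an absolute constant $c>0$ such that the following holds for all $\delta>0$, all $C\ge1$ and all sufficiently large $n$. Let $n^\delta\le k\le n^{1-\delta}$ and $m\le k\,2^{\sqrt{\log n}}$. Let $A\in\mathbb R^{m\times n}$ have columns of Euclidean norm at most 1. Suppose that at least one of the following is true:*

- *some decoder achieves the guarantee (1);*
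- *some decoder achieves $\|x-\hat x\|_\infty\le Ck^{-1/2}\|x\|_1+C\eta$ for all $x$ and all $\|\nu\|_2\le\eta$;*
- *$\|z\|_2\le C\|Az\|_2$ for all $k$-sparse $z$.*

*Then more than half of the columns of $A$ have more than $(\log n)^{c\log\log n}$ nonzero entries.*

*Proof.* By Lemma 1, $A$ is $(C/\sqrt k,\,2C)$-stable. Suppose that at least $n/2$ columns have at most $d$ nonzero entries, where $d\ge2$. Apply Theorem 9 to these columns, with $\Lambda=C^22^{\sqrt{\log n}}$. For large $n$ this gives
$$\tfrac\delta3\log n\le(2C)^4\,2^{C_0\sqrt{\log d}}\big(\sqrt{\log n}+2\log C\big).$$
Hence $2^{C_0\sqrt{\log d}}\ge(\log n)^{1/3}$ for large $n$, that is, $\log d\ge(\log\log n)^2/(9C_0^2)$. Take $c=1/(10C_0^2)$. □

A matrix with unit columns has $\|A\|^2\ge n/m$. When this is nearly an equality, no splitting is needed and the bound becomes polynomial.

**Proposition 11.** *In the setting of Theorem 9, suppose also that $m\le n/2$ and $\|A\|^2\le\rho\,n/m$, where $\rho\ge1$. Then $\log(1/\varepsilon)=O(\kappa^2\rho\log(\kappa\rho d\Lambda))$. In particular, $d=\varepsilon^{-\Omega(1)}$ if $\kappa,\rho=O(1)$ and $\Lambda=\varepsilon^{-o(1)}$.*

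*Proof.* Use instead the parameters $B=\rho$, $J=\lceil8\kappa^2\rho\rceil$ and $X=64\Lambda J^2d$. Define the heavy rows, $A_H$, $P$ and $f$ as before. Let $A'=A-A_H$, $W'=(m/n)A'^TA'$ and $\Psi=f(P+W')$.

The matrix $P+W'$ has rank at most $m$, so $\operatorname{tr}\Psi\ge n/2$. We have $A=RU$, where $R=[A_H,\ \sqrt{n/m}\,I]$ and $U$ stacks $P$ on $\sqrt{m/n}\,A'$. Since $\|R\|_F^2\le2n$, the proof of Lemma 5 gives $\|A\Psi\|_F\le\sqrt n/(4\kappa)$.

The spectrum of $W'$ lies in $[0,B]$, so $f(W')=(I-W'/B)^J$. By Lemma 3, $\|\Psi-f(W')\|_F\le J\sqrt{dm/X}\le1/(8\varepsilon)$. As in Lemma 6, $\|W'\|_{1\to1}\le dX$. Lemma 2 and (2) now yield $1/\varepsilon\le8(1+dX)^J$. □

## A Fast updates with longer sketches

The error parameter of a compressing expander of left degree $d$ is $\Omega(1/d)$ [IR08]. The same is true of the coherence of a matrix with column sparsity $d$ and $m\le n^{1-\Omega(1)}$ rows [NN13]. Here we construct sketches whose point query error is $O(d^{-s})$, for any constant $s$.

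As in the Reed–Solomon sketch of [NNW14], we hash an index by evaluating a polynomial. The difference is that $s$ of our hash functions, one for each variable, always share a nontrivial common coarsening. This lets the decoder cancel collisions by inclusion–exclusion. The use of signed weights to reduce error is similar in spirit to [BCG18].

**Theorem 12.** *Let $s\ge1$ and $t\ge2$ be integers, and let $0<\varepsilon<1$. Put $M=t^s$ and $D=\lceil4M\varepsilon^{-1/s}\rceil$, and suppose that $n\ge\big(4st^2(D+1)^{2s}\big)^M$. Then there are a binary matrix $A$, with $d=sD$ ones per column and at most $d\,n^{2/t}$ rows, and a matrix $H$, such that for all $x$ and $\nu$*
$$\|x-H(Ax+\nu)\|_\infty\le\varepsilon\|x\|_1+\frac{2^s}{D}\|\nu\|_1 .$$

*Proof.* Choose a prime $q$ with $n^{1/M}\le q\le2n^{1/M}$. Then $4st^2(D+1)^{2s}\le q\le n^{2/M}$. There are $q^M\ge n$ polynomials in $\mathbb F_q[y_1,\dots,y_s]$ of degree less than $t$ in each variable. Assign a distinct such polynomial $g_j$ to each $j\in[n]$. Choose $\alpha_{i,\beta}\in\mathbb F_q$ independently and uniformly, for $i\in[s]$ and $\beta\in[D]$.

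The rows of $A$ are indexed by triples $(i,\beta,h)$, where $h$ is a polynomial in the variables other than $y_i$, of degree less than $t$ in each. Column $j$ has a one in this row if substituting $y_i=\alpha_{i,\beta}$ in $g_j$ gives $h$. Thus every column has $sD$ ones, and there are $d\,q^{M/t}\le d\,n^{2/t}$ rows.

For $I\subseteq[s]$ and $w\in[D]^s$, let $g|_{I,w}$ be the polynomial obtained from $g$ by substituting $y_i=\alpha_{i,w_i}$ for all $i\in I$. With $w$ uniform in $[D]^s$, define
$$\phi(g)=\mathbb E_w\sum_{\emptyset\ne I\subseteq[s]}(-1)^{|I|+1}\,\mathbf 1\big[g|_{I,w}=0\big],\qquad x^*_j=\sum_{j'}\phi(g_j-g_{j'})\,x_{j'} .$$

Fix $j$, $w$ and $I\neq\emptyset$, and let $i=\min I$. The polynomial $g_{j'}|_{I,w}$ is determined by $g_{j'}|_{\{i\},w}$. Hence the sum of $x_{j'}$ over all $j'$ with $g_{j'}|_{I,w}=g_j|_{I,w}$ is a sum of distinct coordinates of $Ax$, with indexes of the form $(i,w_i,h)$. It follows that $x^*=HAx$ for a matrix $H$ whose entries have magnitude at most $2^s/D$. Since $\phi(0)=1$, it remains to ensure that $|\phi(g)|\le\varepsilon$ for all nonzero $g$ of degree less than $t$ in each variable.

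Call $(i,\beta)$ *critical* for $g$ if there are $I\not\ni i$ and $w$ with $w_i=\beta$ such that $g|_{I,w}\ne0$ and $g|_{I\cup\{i\},w}=0$. For $g\ne0$ we may include $I=\emptyset$ in the sum defining $\phi(g)$, because that term vanishes. If some pair $(i,w_i)$ is not critical, the terms for $I$ and $I\cup\{i\}$ cancel for every $I\not\ni i$, and the sum is zero. So if for each $i$ at most $2M$ pairs $(i,\beta)$ are critical, then
$$|\phi(g)|\le2^s(2M/D)^s\le\varepsilon .$$

Fix $g\ne0$ and $i$, and condition on all $\alpha_{i',\beta}$ with $i'\ne i$. There are at most $(D+1)^{s-1}$ polynomials $g|_{I,w}$ with $i\notin I$. Each nonzero one is annihilated by fewer than $t$ values of $y_i$. The pairs $(i,\beta)$ are therefore critical independently, each with probability at most $t(D+1)^{s-1}/q$. The probability that at least $2M$ of them are critical is at most $(t(D+1)^s/q)^{2M}$. A union bound over $g$ and $i$ shows that the construction fails with probability at most
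$$s\,\big(t^2(D+1)^{2s}/q\big)^M\le1/4.\qquad\square$$

**Corollary 13.** *For every $0<\delta<1$ there is $c>0$ such that the following holds for all large $n$ and all $1\le k\le n^c$. There is a binary matrix $A$ with at most $n^\delta$ rows and $O_\delta(k^\delta)$ ones per column such that, for every $x$, a minimizer $\hat x$ of $\|z\|_1$ subject to $Az=Ax$ satisfies*
$$\|x-\hat x\|_2\le\sigma_k(x)/\sqrt k .$$

*Proof.* Apply Theorem 12 with $s=\lceil1/\delta\rceil$, $t=\lceil4/\delta\rceil$ and $\varepsilon=1/(16k)$. Then $d=O_\delta(k^\delta)$. For small enough $c$ and large $n$, the condition on $n$ holds and $d\,n^{2/t}\le n^\delta$.

Let $v=x-\hat x$. Since $Av=0$, we have $\|v\|_\infty\le\varepsilon\|v\|_1$. Let $K$ index the $k$ coordinates of $x$ of largest magnitude. The inequality $\|\hat x\|_1\le\|x\|_1$ gives $\|v_{[n]\setminus K}\|_1\le\|v_K\|_1+2\sigma_k(x)$. Hence $\|v\|_1\le2k\varepsilon\|v\|_1+2\sigma_k(x)$, and so $\|v\|_1\le4\sigma_k(x)$. Finally,
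$$\|v\|_2\le\sqrt{\|v\|_\infty\|v\|_1}\le4\sqrt\varepsilon\,\sigma_k(x)=\sigma_k(x)/\sqrt k.\qquad\square$$

If $k\to\infty$ and $k=n^{o(1)}$, letting $\delta$ tend to zero slowly gives sketch length $n^{o(1)}$ and update time $k^{o(1)}$.
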